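# Composite quantile regression for massive datasets with arbitrarily slowly growing memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A dataset that exceeds primary memory must be processed in blocks. The efficiency theorem of Jiang, Hu, Yu and Qian (2018) for divide-and-conquer composite quantile regression (CQR) needs blocks of more than $N^{2/3}$ of the $N$ observations. We show that the memory can grow arbitrarily slowly. Each block is reduced to $O(M)$ weighted observations, and any two such summaries merge into one of the same size. Whenever $M\to\infty$, the slope fitted to the last summary is asymptotically equivalent to the full-sample CQR slope. The number, sizes and ranks of the blocks are unrestricted, and so is the order of merging. We assume a linear model of fixed dimension, i.i.d. errors with a density that is positive and continuous at the quantiles used, and a uniformly square integrable design with a nonsingular limiting covariance. The partition and the order of merging may depend on the covariates but not on the errors. No error moment is needed. We also show that no fixed, piecewise smooth summary of bounded length has this property. Confidence intervals and optimally weighted estimates follow from the same summaries.

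*Keywords:* Massive dataset; Divide and conquer; Composite quantile regression; Mergeable summary; Balanced sampling.

## 1. Introduction

Large datasets are stored and read in pieces, often sorted by date, site or some other covariate. Least squares is unaffected by this. Each piece is reduced to a few sums, the sums are added in any order, and the full-sample fit is recovered. Robust regression has no such sufficient statistics. It is therefore natural to ask how much must be remembered about each piece if no efficiency is to be lost.

We study this question for composite quantile regression (CQR), which Zou and Yuan (2008) introduced as an efficient method that needs no error moments. Following the aggregation scheme of Lin and Xi (2011), Jiang et al. (2018) fit CQR in each of $K$ blocks of size about $n$ and take a matrix-weighted average. Their Theorem 2.1 states that the average has the full-sample limit law when $K=o\{n^{1/2}(\log\log n)^{-3/2}\}$. This forces $n/N^{2/3}\to\infty$. The argument also needs the design of each block to be centered and nonsingular.

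Later work has relaxed the restriction on $K$. For averaged quantile regression with i.i.d. observations and smooth densities, Volgushev et al. (2019) proved that $K=o(N^{1/2}/\log N)$ is sufficient, and that $K=o(N^{1/2})$ is necessary over their class of models. Chen et al. (2019) and Tan et al. (2022) admit more blocks by returning to the data several times, and Chen et al. (2023) use several rounds for sparse CQR. Pan et al. (2022) and Li and Wang (2026) treat dissimilar blocks, again with more than one round. Averaged stochastic approximation (Polyak and Juditsky, 1992) and the online method of Chen et al. (2019) make one pass and keep a small state. They are sequential, however, and need the early observations to be representative.

Another approach keeps a summary that can be merged with others (Har-Peled and Mazumdar, 2004; Agarwal et al., 2013). A subsample is such a summary, but its error is governed by its own size (Wang and Ma, 2021). A polynomial approximation of the loss is another (Huggins et al., 2017), but its degree must grow until the approximation error is negligible at the scale $N^{-1/2}$. In both cases the required size is tied to $N$.

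We propose a merge-and-thin CQR (MT-CQR) method whose size is not tied to $N$. There are three main results.

(1) For any $M\to\infty$, however slowly, summaries of $O(M)$ weighted rows reproduce the full-sample CQR slope up to $o_p(N^{-1/2})$ (Theorem 2.1). This holds for every $1\le K\le N$ and every order of merging. Blocks may have singular designs or consist of one row. One pass through a file sorted by a covariate is a special case, and so is one round of parallel computation.

(2) A finite-sample inequality bounds the error accumulated over all merges, with no dependence on their depth (Theorem 2.2). For bounded designs, it implies that a summary of *fixed* size reproduces smoothed CQR with a fixed bandwidth whenever $K=o(N)$ (Theorem 2.3).

(3) The condition $M\to\infty$ in (1) cannot be dropped. No piecewise smooth summary rule of bounded length, chosen independently of $N$, reproduces CQR for all partitions (Theorem 4.1).

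Result (1) concerns the model of Jiang et al. (2018), with fixed dimension, fixed design and i.i.d. errors, under their density condition. We remove all conditions on the individual blocks and add one on the pooled design, namely uniform square integrability. The partition and the order of merging must not depend on the errors. Several of the papers cited above allow heteroscedastic errors, which we do not. We know of no earlier summary that attains the full-sample CQR efficiency under arbitrary merging with a size that diverges arbitrarily slowly.

Section 2 gives the method and its main properties, and Section 3 treats weighted CQR. The lower bound is in Section 4. Sections 5 and 6 discuss computation and limitations, and the Appendix contains the proofs.

## 2. Composite quantile regression

### *2.1. Standard CQR method*

Let

$$y_i=\mathbf x_i^\top\beta_0+\varepsilon_i,\qquad i=1,\dots,N, \tag{2.1}$$

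where the $\mathbf x_i\in\mathbb R^p$ are nonrandom and may depend on $N$, and the $\varepsilon_i$ are i.i.d. In limit statements, $p$, $\beta_0$ and the error law are fixed. Put $d=p+1$ and $\mathbf z_i=(1,\mathbf x_i^\top)^\top$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm.

Fix $0<\tau_1<\dots<\tau_Q<1$ and let $\rho_\tau(r)=r\{\tau-I(r<0)\}$. The full-sample estimator $\hat\beta^{CQR}$ is the slope part of a minimizer of

$$\sum_{q=1}^Q\sum_{i=1}^N\rho_{\tau_q}(y_i-b_q-\mathbf x_i^\top\beta). \tag{2.2}$$

We also use the smoothed loss and its derivative,

$$\rho_{\tau,h}(r)=\left(\tau-\tfrac12\right)r+\tfrac12\sqrt{r^2+h^2},\qquad \psi_{\tau,h}=\rho_{\tau,h}'.$$

This is a convolution-smoothed check loss in the sense of Fernandes et al. (2021). The function $\psi_{\tau,h}$ increases strictly from $\tau-1$ to $\tau$, so $E\psi_{\tau,h}(\varepsilon-b)=0$ has a unique root $b_{\tau,h}$. Under (2.1), smoothing therefore moves the population intercept and leaves the slope at $\beta_0$.

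### *2.2. MT-CQR method for massive datasets*

The method has a size parameter $M\ge1$, a radius $B\ge1$ and a bandwidth $h\in(0,1]$. One summary is built for each quantile level. We describe it for a single level $\tau$ and write $\psi=\psi_{\tau,h}$.

Consider a list of rows $(\mathbf x_i,y_i)$ with weights $\omega_i>0$. Rows outside the list have weight zero. Put

$$\mathbf V=\mathbf I+\sum_i\omega_i\mathbf z_i\mathbf z_i^\top,$$

and call $\lfloor\log_{3/2}\det\mathbf V\rfloor$ the *grade* of the list. A *summary* is such a list together with a vector $\mathbf a\in\mathbb R^d$, its *anchor*. Two operations are needed.

**Refitting.** Set $\mathbf a$ equal to the solution of smallest norm of

$$\min_{\|\theta\|\le B}\ \sum_i\omega_i\rho_{\tau,h}(y_i-\mathbf z_i^\top\theta). \tag{2.3}$$

**Thinning.** Give row $i$ the cap

$$c_i=\max\left\{1,\ (M\mathbf z_i^\top\mathbf V^{-1}\mathbf z_i)^{-1}\right\},$$

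and call it *free* if $0<\omega_i<c_i$. Let $m_0=d(3d+5)/2$, and let $\phi_i\in\mathbb R^{m_0}$ collect the entries, up to symmetry, of

$$\mathbf z_i\mathbf z_i^\top,\qquad \mathbf z_i\mathbf z_i^\top I(|y_i|\le2B^2),\qquad \mathbf z_i\psi(y_i-\mathbf z_i^\top\mathbf a),\qquad \mathbf z_i\mathbf z_i^\top\psi'(y_i-\mathbf z_i^\top\mathbf a). \tag{2.4}$$

While more than $m_0$ rows are free, make the following move. By a fixed measurable rule, choose a nonzero vector $\xi$ supported on at most $m_0+1$ free rows with $\sum_i\xi_i\phi_i=0$. Let $s_+,s_->0$ be the largest numbers for which $\omega+s_+\xi$ and $\omega-s_-\xi$ lie in $\prod_i[0,c_i]$. Replace $\omega$ by

$$\begin{cases}\omega+s_+\xi&\text{with probability }s_-/(s_++s_-),\\ \omega-s_-\xi&\text{with probability }s_+/(s_++s_-).\end{cases} \tag{2.5}$$

A move uses fresh randomness, has mean zero, preserves $\sum_i\omega_i\phi_i$ and reduces the number of free rows. Rows that reach weight zero are deleted.

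The estimator is computed in four steps.

Step 2.1: Partition the data into $K$ blocks. Skip rows with $\|\mathbf z_i\|>B$ as they are read, and ignore any block that becomes empty.

Step 2.2: In each block, give every row weight one, refit, and thin.

Step 2.3: Merge the summaries two at a time until one remains. To merge two summaries, join their lists. If the joined list has the same grade as one of the two, keep the anchor of that one. Otherwise refit. Then thin. By Lemma A.1, the joined list never has the same grade as both.

Step 2.4: Let $\omega_{q,i}$ be the final weights for level $\tau_q$. Define

$$(\tilde b_1,\dots,\tilde b_Q,\hat\beta^{MT})=\arg\min_{b_1,\dots,b_Q,\beta}\ \sum_{q=1}^Q\sum_i\omega_{q,i}\,\rho_{\tau_q,h}(y_i-b_q-\mathbf x_i^\top\beta). \tag{2.6}$$

The partition and the order of merging form a binary tree whose leaves are the blocks. We call it the *schedule*. Throughout, the schedule is nonrandom and otherwise arbitrary. In particular, it may be any function of the covariates.

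**Remark 2.1.** Every summary has at most $Md+m_0$ rows (Lemma A.1). The bound is deterministic and does not involve the number of rows summarized. If each block is merged into a running summary on arrival, the storage does not increase with $K$.

**Remark 2.2.** The ingredients are known separately. The move (2.5) is the flight phase of the cube method for balanced sampling (Deville and Tillé, 2004; Chauvet and Tillé, 2006). Carathéodory reductions have been used to preserve Gram matrices (Maalouf et al., 2019) and gradients (Cosentino et al., 2020). Lin and Xi (2011) retain the derivatives at a local fit, and Li and Wang (2026) match scores at an anchor. The caps come from leverage sampling (see Cohen et al., 2015). Refitting only when a determinant has grown is a device of Abbasi-Yadkori et al. (2011). Our contribution is their combination and the proof that the errors stay controlled at any depth.

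### *2.3. Asymptotic normality of the MT-CQR estimator*

We use three conditions, none of which refers to the blocks.

**C1.** $N^{-1}\sum_i\mathbf x_i\to\mu$ and $N^{-1}\sum_i(\mathbf x_i-\mu)(\mathbf x_i-\mu)^\top\to\mathbf C$, where $\mathbf C$ is positive definite.

**C2.** The errors have a density $f$ that is positive and continuous at each $\tau_q$-quantile $b_{\tau_q}$.

**C3.** $\lim_{t\to\infty}\limsup_{N\to\infty}N^{-1}\sum_i\|\mathbf x_i\|^2I(\|\mathbf x_i\|>t)=0$.

Let $\mathbf f=(f(b_{\tau_1}),\dots,f(b_{\tau_Q}))^\top$ and $\Omega_{qq'}=\min(\tau_q,\tau_{q'})-\tau_q\tau_{q'}$, and put $R_1=\mathbf 1^\top\Omega\mathbf 1/(\mathbf 1^\top\mathbf f)^2$.

**Theorem 2.1.** Assume (2.1) and **C1**–**C3**. Let $3\le M\le N$ with $M\to\infty$, and take $B=1/h=\log M$. Then, for every sequence of schedules,

$$\sqrt N(\hat\beta^{MT}-\hat\beta^{CQR})\xrightarrow{P}0\qquad\text{and}\qquad\sqrt N(\hat\beta^{MT}-\beta_0)\xrightarrow{L}\mathcal N(0,\mathbf C^{-1}R_1).$$

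**Remark 2.3.** For centered covariates, **C1**, **C2** and the limit law are those of Theorem 2.1 in Jiang et al. (2018). Condition **C3** holds if some empirical moment of order above two is bounded. It also holds almost surely for i.i.d. covariates with finite variance, however they are then sorted. As an example, let a covariate equal $1$ throughout half of the blocks and $-1$ throughout the rest, with equal block sizes. No block identifies the slope, yet Theorem 2.1 applies.

**Remark 2.4.** Since $M$ may diverge arbitrarily slowly, a diagonal argument gives, for each $\eta>0$,

$$\lim_{M\to\infty}\ \limsup_{N\to\infty}\ \sup_{\text{schedules}}P\left(\sqrt N\|\hat\beta^{MT}-\hat\beta^{CQR}\|>\eta\right)=0 .$$

Thus, for a prescribed tolerance, one summary size serves all large samples.

Theorem 2.1 rests on a finite-sample bound. For one level $\tau$, with final weights $\omega_i$, put $\theta^*=(b_{\tau,h},\beta_0^\top)^\top$ and

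$$L(\theta)=\sum_{i:\|\mathbf z_i\|\le B}\rho_{\tau,h}(y_i-\mathbf z_i^\top\theta),\qquad\tilde L(\theta)=\sum_i\omega_i\rho_{\tau,h}(y_i-\mathbf z_i^\top\theta).$$

**Theorem 2.2.** Assume (2.1), and let $B$ satisfy

$$\|\theta^*\|\le B,\qquad P(|\varepsilon|\le B^2)\ge1/2. \tag{2.7}$$

Put $\Gamma=Ad^{10}B^{28}h^{-16}$, where $A$ is a sufficiently large absolute constant. If $0<\gamma<1$ and $M\ge\Gamma/\gamma$, then for every $N$, design and schedule,

$$E\|\nabla\tilde L(\theta^*)-\nabla L(\theta^*)\|^2\le\frac{\Gamma}{\gamma M}K^{1-\gamma}N^{\gamma}, \tag{2.8}$$

$$E\|\nabla^2\tilde L(\theta^*)-\nabla^2L(\theta^*)\|^2\le\frac{\Gamma}{\gamma M}N^{1+\gamma}. \tag{2.9}$$

The difficulty is that thinning needs accurate anchors, while the anchors are computed from thinned data. The proof has two stages. First, preservation of the gradient shows that the standardized anchor error grows at most like a small power of the number of rows summarized. Second, preservation of the Hessian makes the cost of thinning small enough to absorb that power.

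**Theorem 2.3.** Assume (2.1) and **C1**. Fix $h$, $B$, $\gamma\in(0,1)$ and $M\ge\Gamma/\gamma$. Suppose that $\|\mathbf z_i\|\le B$ for all $i$ and that (2.7) holds at each $\tau_q$. Let $\hat\beta_h$ be the full-sample slope from (2.2) with $\rho_{\tau_q,h}$ in place of $\rho_{\tau_q}$. Then, for every sequence of schedules,

$$\sqrt N(\hat\beta^{MT}-\hat\beta_h)=O_p\left\{(K/N)^{(1-\gamma)/2}\right\}.$$

### *2.4. Variance estimation and confidence intervals*

The summaries also contain what is needed for inference. Let $\hat{\mathbf C}$ be the weighted covariance matrix of the covariates in any one of the final summaries. Define $\hat{\mathbf f}=(\hat f_1,\dots,\hat f_Q)^\top$ and $\hat R_1$ by

$$\hat f_q=\frac1N\sum_i\omega_{q,i}\psi_{\tau_q,h}'(y_i-\tilde b_q-\mathbf x_i^\top\hat\beta^{MT}),\qquad\hat R_1=\frac{\mathbf 1^\top\Omega\mathbf 1}{(\mathbf 1^\top\hat{\mathbf f})^2}.$$

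**Corollary 2.1.** Under the conditions of Theorem 2.1, $\hat{\mathbf C}\to\mathbf C$ and $\hat{\mathbf f}\xrightarrow{P}\mathbf f$. Hence, with $\Phi$ the standard normal distribution function, the interval

$$\hat\beta_j^{MT}\pm\Phi^{-1}(1-\alpha/2)\left\{\hat R_1(\hat{\mathbf C}^{-1})_{jj}/N\right\}^{1/2}$$

covers $\beta_{0,j}$ with probability tending to $1-\alpha$.

## 3. Weighted composite quantile regression

The optimal weights for the quantile levels are proportional to $\Omega^{-1}\mathbf f$. The summaries do not depend on these weights, so they can be chosen after the data have been discarded. Some may be negative, which would destroy convexity. We therefore use the equivalent linear combination of regression quantiles (Koenker, 1984).

Let $\tilde\beta_q$ be the slope obtained by minimizing the $q$th term of (2.6) alone. With $\hat{\mathbf w}=\Omega^{-1}\hat{\mathbf f}$, define

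$$\hat\beta^{MT\text{-}W}=\frac{\sum_{q=1}^Q\hat w_q\hat f_q\tilde\beta_q}{\sum_{q=1}^Q\hat w_q\hat f_q}.$$

**Theorem 3.1.** Under the conditions of Theorem 2.1, for every sequence of schedules,

$$\sqrt N(\hat\beta^{MT\text{-}W}-\beta_0)\xrightarrow{L}\mathcal N\left(0,\mathbf C^{-1}(\mathbf f^\top\Omega^{-1}\mathbf f)^{-1}\right).$$

**Remark 3.1.** This is the variance of optimally weighted full-sample CQR. Theorem 3.1 of Jiang et al. (2018) prints $\Omega^{-2}$, but substituting their optimal weights into their variance formula gives $\Omega^{-1}$.

## 4. A lower bound on the summary size

Take $p=Q=1$, $\tau_1=1/2$ and $\mathcal N(b,1)$ errors with $b$ unknown. Let each block have $r$ rows with $x=1$ and $r$ rows with $x=-1$, where $r$ is fixed and $K\to\infty$. Conditions **C1**–**C3** hold.

Block $k$ has response vector $\mathbf y_k\in\mathbb R^{2r}$ and reports $H_k=H(\mathbf y_k,U_k)\in\mathbb R^m$. The $U_k$ are i.i.d. random seeds, independent of the data, and the Borel map $H$ does not depend on $K$. Call $H$ *regular* if, for almost every seed $u$, the map $H(\cdot,u)$ is continuously differentiable on some nonempty open set. Every piecewise smooth rule is regular. Some restriction of this kind is needed, since the digits of one real number can encode a whole block.

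**Theorem 4.1.** In this setting, let $H$ be regular and $m<2r$. No estimator $\check\beta$ computed from $(H_k,U_k)_{k\le K}$ and further independent randomness satisfies $\sqrt N(\check\beta-\hat\beta^{CQR})\xrightarrow{P}0$ for all $(b,\beta_0)$.

Hence a fixed regular rule of any given length fails for some schedule, however the summaries are later combined. By Theorem 2.1, any diverging length is enough for all schedules.

## 5. Numerical implementation

Problems (2.3) and (2.6) are smooth and convex. A thinning move needs a null vector of an $m_0\times(m_0+1)$ matrix, and a merge takes at most $2(Md+m_0)$ moves.

On a single computer, one may treat each row as a block and merge it into a running summary. The data are then read once, and the working memory is $O(M)$ numbers for fixed $p$ and $Q$. The running summary for each level is refitted at most $1+d\log_{3/2}(2B^2N)$ times.

## 6. Conclusion

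In the linear model with i.i.d. errors and under **C1**–**C3**, the full-sample CQR slope can be recovered to first order from mergeable summaries whose size diverges arbitrarily slowly. As with least squares, the way in which the design is divided and recombined does not affect the limit law.

The results have several limitations. The intercepts carry a smoothing bias, and we do not claim the root-$N$ rate for them. Memory is counted in real numbers, with exact arithmetic. The constant $\Gamma$ is crude and is not a practical guide to tuning, and we report no simulations. Heteroscedastic errors and designs that violate **C3** are not covered.

## Appendix

Until the proof of Theorem 2.1, we fix one level $\tau$ and consider only rows with $\|\mathbf z_i\|\le B$. The letter $c$ denotes an absolute constant that may change between displays, and $\|X\|_4=(E\|X\|^4)^{1/4}$. Since $\psi'(r)=h^2/\{2(r^2+h^2)^{3/2}\}$,

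$$|\psi|\le1,\quad0<\psi'\le h^{-1},\quad|\psi''|\le h^{-2},\quad\psi'(r)\ge\kappa:=\frac{h^2}{64B^6}\ \text{ for }|r|\le3B^2. \tag{A.1}$$

For martingale differences $D_t$ in a Euclidean space, the square function inequality of Burkholder (1988), followed by Minkowski's inequality, gives

$$E\Big\|\sum_tD_t\Big\|^4\le81\,E\Big(\sum_t\|D_t\|^2\Big)^2,\qquad\Big\|\sum_tD_t\Big\|_4^2\le9\sum_t\|D_t\|_4^2. \tag{A.2}$$

For a node $v$ of the schedule, let $\mathcal I_v$ be the set of original rows that it summarizes. Put

$$\mathbf S_v=\sum_{i\in\mathcal I_v}\mathbf z_i\mathbf z_i^\top,\qquad\mathbf S_v^\circ=\sum_{i\in\mathcal I_v}\mathbf z_i\mathbf z_i^\top I(|y_i|\le2B^2),\qquad\mathbf V_v=\mathbf I+\mathbf S_v.$$

**Lemma A.1.**

(i) Before, during and after thinning at $v$, the weighted sums of the first two matrices in (2.4) equal $\mathbf S_v$ and $\mathbf S_v^\circ$. In particular, caps and grades are nonrandom.

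(ii) Weights never exceed their caps, and a row with cap one has weight one. After thinning, at most $Md+m_0$ rows remain.

(iii) Grades do not decrease towards the root, and no node has two children of its own grade.

**Proof.** The first two matrices in (2.4) do not involve the anchor. Their weighted sums add when lists are joined and are preserved by each move. This proves (i).

The matrices $\mathbf V_v$ increase towards the root, and so do the caps and grades. Weights start at one and moves respect the current caps. A row with cap one has always had cap one, so it has never been free. After thinning, at most $m_0$ rows are free, and every other remaining row has $\omega_i\mathbf z_i^\top\mathbf V_v^{-1}\mathbf z_i\ge1/M$. These quantities sum to at most $\operatorname{tr}(\mathbf V_v^{-1}\mathbf S_v)\le d$. This proves (ii).

Let $v$ have children $u,u'$, and put $\bar{\mathbf S}=(\mathbf S_u+\mathbf S_{u'})/2$. Its first diagonal entry is at least one, so it has an eigenvalue $\lambda\ge1$. For this eigenvalue, $(1+2\lambda)/(1+\lambda)\ge3/2$. By concavity of $\log\det$,

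$$\det\mathbf V_v=\det(\mathbf I+2\bar{\mathbf S})\ge\tfrac32\det(\mathbf I+\bar{\mathbf S})\ge\tfrac32\min(\det\mathbf V_u,\det\mathbf V_{u'}).$$

This proves (iii). ∎

By Lemma A.1(iii), the maximal connected sets of nodes of equal grade are paths directed towards the root. Call them *epochs*. An epoch $e$ has a single anchor $\mathbf a_e$, which is fitted at its lowest node. Let $\mathcal I_e$, $\mathbf S_e$ and $\mathbf V_e$ refer to its highest node. Different epochs of the same grade have disjoint sets $\mathcal I_e$.

For $i\in\mathcal I_e$, let $\Delta_{e,i}$ be the weight of row $i$ on leaving $e$ minus its weight on entering $e$. List the epochs in order of nondecreasing grade. Let $\mathcal F_e$ be generated by the data and the randomness used in the epochs listed before $e$. Every input to $e$ is a raw block or comes from an epoch of smaller grade. Hence $\mathbf a_e$ and all entering weights are $\mathcal F_e$-measurable.

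**Lemma A.2.** Fix an epoch $e$ and put $\ell_i=\mathbf z_i^\top\mathbf V_e^{-1}\mathbf z_i$. Let the Euclidean vectors $\mathbf r_i$ and the positive semidefinite matrix $\mathbf W$ be bounded and $\mathcal F_e$-measurable, with

$$\|\mathbf r_i\|^2\le\ell_i\,\mathbf z_i^\top\mathbf W\mathbf z_i,\qquad i\in\mathcal I_e.$$

Then $X=\sum_{i\in\mathcal I_e}\Delta_{e,i}\mathbf r_i$ satisfies

$$E(X\mid\mathcal F_e)=0,\qquad\left\{E(\|X\|^4\mid\mathcal F_e)\right\}^{1/2}\le90d^2\operatorname{tr}(\mathbf W\mathbf S_e)/M.$$

**Proof.** Work conditionally on $\mathcal F_e$. Let $\omega(t)$ be the weights after $t$ moves of the epoch, where a row that has not yet entered is held at its entering weight. This is a martingale of bounded length, and $\sum_i\omega_i(t)\mathbf z_i\mathbf z_i^\top=\mathbf S_e$ for all $t$. In particular, $EX=0$.

By Lemma A.1(ii), only rows with $\ell_i<1/M$ can move, and their weights lie in $[0,\bar c_i]$ with $\bar c_i=1/(M\ell_i)$. The sums below run over these rows. For every $t$,

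$$\sum_i\bar c_i\|\mathbf r_i\|^2\omega_i(t)\le\Lambda:=\operatorname{tr}(\mathbf W\mathbf S_e)/M. \tag{A.3}$$

Put $\alpha_t=\sum_i\|\mathbf r_i\|^2\{\omega_i(t)-\omega_i(t-1)\}^2$. Each squared increment is at most $\bar c_i\{\omega_i(t)+\omega_i(t-1)\}$, so $\alpha_t\le2\Lambda$. Given the first $t$ moves, the final weight of row $i$ has variance at most $\bar c_i\omega_i(t)$. By orthogonality of martingale increments and (A.3), the conditional mean of $\sum_{s>t}\alpha_s$ is then at most $\Lambda$. Therefore

$$E\Big(\sum_t\alpha_t\Big)^2=E\sum_t\alpha_t\Big(\alpha_t+2\sum_{s>t}\alpha_s\Big)\le4\Lambda\,E\sum_t\alpha_t\le4\Lambda^2.$$

A move changes at most $m_0+1\le5d^2$ weights. By Cauchy–Schwarz, the $t$th increment of $\sum_i\omega_i(t)\mathbf r_i$ has squared norm at most $5d^2\alpha_t$. Now apply (A.2). ∎

**Proof of Theorem 2.2.** Put $\varepsilon_i^*=y_i-\mathbf z_i^\top\theta^*$, so that $E\psi(\varepsilon_i^*)=0$. For each epoch define

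$$T_e=\|\mathbf V_e^{1/2}(\mathbf a_e-\theta^*)\|,\qquad\zeta_e=\sum_{i\in\mathcal I_e}\Delta_{e,i}\mathbf z_i\psi(\varepsilon_i^*),\qquad\chi_e=\sum_{i\in\mathcal I_e}\Delta_{e,i}\mathbf z_i\mathbf z_i^\top\psi'(\varepsilon_i^*).$$

Both $(\zeta_e)$ and $(\chi_e)$ are martingale difference sequences. Telescoping the weights gives

$$\nabla\tilde L(\theta^*)-\nabla L(\theta^*)=-\sum_e\zeta_e,\qquad\nabla^2\tilde L(\theta^*)-\nabla^2L(\theta^*)=\sum_e\chi_e. \tag{A.4}$$

*Step 1: the error of one epoch.* Put $\delta_i=\mathbf z_i^\top(\mathbf a_e-\theta^*)$. Then $\delta_i^2\le\ell_iT_e^2$, and the residual of row $i$ at the anchor is $\varepsilon_i^*-\delta_i$. The weighted sums of the last two quantities in (2.4) are preserved throughout the epoch. Hence

$$\begin{aligned}
\zeta_e&=\sum_i\Delta_{e,i}\mathbf z_i\{\psi(\varepsilon_i^*)-\psi(\varepsilon_i^*-\delta_i)\}\\
&=\sum_i\Delta_{e,i}\mathbf z_i\{\psi(\varepsilon_i^*)-\psi(\varepsilon_i^*-\delta_i)-\psi'(\varepsilon_i^*-\delta_i)\delta_i\},\\
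\chi_e&=\sum_i\Delta_{e,i}\mathbf z_i\mathbf z_i^\top\{\psi'(\varepsilon_i^*)-\psi'(\varepsilon_i^*-\delta_i)\}.
\end{aligned}$$

By (A.1), the three braces are bounded in absolute value by $|\delta_i|/h$, $\delta_i^2/h^2$ and $|\delta_i|/h^2$. Let $\mathbf V$ be any nonrandom positive definite matrix, and multiply the first line by $\mathbf V^{-1/2}$. Apply Lemma A.2 to the three lines with

$$\mathbf W=h^{-2}T_e^2\mathbf V^{-1},\qquad\mathbf W=B^2h^{-4}T_e^4\mathbf V_e^{-1},\qquad\mathbf W=B^2h^{-4}T_e^2\mathbf I,$$

respectively. Taking expectations yields

$$\|\mathbf V^{-1/2}\zeta_e\|_4^2\le cd^2h^{-2}M^{-1}\operatorname{tr}(\mathbf V^{-1}\mathbf S_e)\,\|T_e\|_4^2, \tag{A.5}$$

$$E\|\zeta_e\|^2\le cd^3B^2h^{-4}M^{-1}ET_e^4, \tag{A.6}$$

$$E\|\chi_e\|^2\le cd^2B^4h^{-4}M^{-1}|\mathcal I_e|\,ET_e^2. \tag{A.7}$$

*Step 2: the error of one anchor.* Let $e$ have grade $J$ and lowest node $v$. We have $\mathbf V_v\preceq\mathbf V_e$ and $\det\mathbf V_e<\frac32\det\mathbf V_v$, which imply $\mathbf V_e\preceq\frac32\mathbf V_v$. With $\mathbf u=\mathbf a_e-\theta^*$ and $T=\|\mathbf V_v^{1/2}\mathbf u\|$, it follows that $T_e^2\le\frac32T^2$. Also $\|\mathbf u\|\le\min(T,2B)$.

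Let $\mathbf g$ be the gradient at $\theta^*$ of the objective (2.3) at node $v$. On the ball $\|\theta\|\le B$, rows with $|y_i|\le2B^2$ have residuals of size at most $3B^2$. By (A.1) and Lemma A.1(i), the Hessian of the objective is at least $\kappa\mathbf S_v^\circ$ on this ball. The ball contains $\theta^*$, and $\mathbf a_e$ minimizes the objective over it. Thus

$$\tfrac\kappa2\mathbf u^\top\mathbf S_v^\circ\mathbf u\le-\mathbf g^\top\mathbf u\le\|\mathbf V_v^{-1/2}\mathbf g\|\,T.$$

Since $|\mathbf x_i^\top\beta_0|\le B^2$, condition (2.7) gives $E\mathbf S_v^\circ\succeq\mathbf S_v/2$. Put $\Xi=\|\mathbf V_v^{-1/2}(\mathbf S_v^\circ-E\mathbf S_v^\circ)\|$. Then

$$\mathbf u^\top\mathbf S_v^\circ\mathbf u\ge\tfrac12(T^2-\|\mathbf u\|^2)-T\,\Xi\,\|\mathbf u\|\ge\tfrac12T^2-BT-2BT\Xi.$$

The last two displays give

$$T\le4\kappa^{-1}\|\mathbf V_v^{-1/2}\mathbf g\|+2B+4B\Xi. \tag{A.8}$$

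We have $\sum_{i\in\mathcal I_v}\|\mathbf V_v^{-1/2}\mathbf z_i\|^2\le d$. Independence of the errors and (A.2) therefore yield

$$\|\Xi\|_4^2\le9dB^2,\qquad\Big\|\mathbf V_v^{-1/2}\sum_{i\in\mathcal I_v}\mathbf z_i\psi(\varepsilon_i^*)\Big\|_4^2\le9d. \tag{A.9}$$

*Step 3: induction on the grade.* Let $t_j$ be the largest value of $\|T_e\|_4^2$ among epochs of grade $j$, with $t_j=0$ if there are none. In Step 2, every node strictly below $v$ belongs to an epoch $e'$ of grade less than $J$ that lies entirely below $v$. Summing over these epochs,

$$-\mathbf g=\sum_{i\in\mathcal I_v}\mathbf z_i\psi(\varepsilon_i^*)+\sum_{e'}\zeta_{e'}.$$

The epochs $e'$ of a given grade have disjoint row sets within $\mathcal I_v$, so their traces $\operatorname{tr}(\mathbf V_v^{-1}\mathbf S_{e'})$ sum to at most $d$. By (A.2), (A.5) and (A.9),

$$\|\mathbf V_v^{-1/2}\mathbf g\|_4^2\le cd+cd^3h^{-2}M^{-1}\sum_{j<J}t_j.$$

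Insert this in (A.8). With $\Gamma_1=cd^3B^{12}h^{-6}$,

$$t_J\le\Gamma_1\Big(1+M^{-1}\sum_{j<J}t_j\Big),\qquad\text{and hence}\qquad t_J\le\Gamma_1(1+\Gamma_1/M)^J.$$

Put $\nu_j=(3/2)^{j/d}$. For $A$ large enough, $M\ge10d\Gamma_1/\gamma$. Since $1/10<\frac14\log\frac32$, we obtain

$$t_j\le\Gamma_1\nu_j^{\gamma/4}. \tag{A.10}$$

*Step 4: summation.* An epoch of grade $j$ has

$$\nu_j\le(\det\mathbf V_e)^{1/d}\le1+B^2|\mathcal I_e|\le2B^2|\mathcal I_e|.$$

The row sets of the epochs of grade $j$ are disjoint unions of blocks. The number of these epochs is therefore at most

$$\min(K,\,2B^2N/\nu_j)\le2B^2K^{1-\gamma}N^\gamma\nu_j^{-\gamma}.$$

By orthogonality, (A.6) and (A.10),

$$E\Big\|\sum_e\zeta_e\Big\|^2\le\frac{cd^3B^4\Gamma_1^2}{h^4M}K^{1-\gamma}N^\gamma\sum_{j\ge0}\nu_j^{-\gamma/2}.$$

The geometric series is at most $cd/\gamma$, and (2.8) follows from (A.4). In the same way, (A.7) gives

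$$E\Big\|\sum_e\chi_e\Big\|^2\le\frac{cd^2B^4\Gamma_1}{h^4M}\,N\sum_{j:\,\nu_j\le2B^2N}\nu_j^{\gamma/4}\le\frac{cd^3B^6\Gamma_1}{h^4\gamma M}N^{1+\gamma}.$$

This proves (2.9). ∎

We next use the Basic Corollary of Hjort and Pollard (1993). Suppose that convex random functions equal $\frac12\mathbf s^\top\mathbf J\mathbf s-\mathbf s^\top\mathbf Z_N+o_p(1)$ at each $\mathbf s$, where $\mathbf J$ is positive definite and $\mathbf Z_N=O_p(1)$. Then their minimizers equal $\mathbf J^{-1}\mathbf Z_N+o_p(1)$.

**Proof of Theorem 2.1.** A subscript $q$ now indicates the level $\tau_q$. Put $f_q=f(b_{\tau_q})$ and $\mathbf D=\lim N^{-1}\sum_i\mathbf z_i\mathbf z_i^\top$, and let

$$\mathbf Z_q=N^{-1/2}\sum_{i=1}^N\mathbf z_i\{\tau_q-I(\varepsilon_i<b_{\tau_q})\}.$$

By **C3** and $B\to\infty$,

$$\max_i\|\mathbf z_i\|^2/N\to0,\qquad N^{-1}\sum_i\|\mathbf z_i\|^2I(\|\mathbf z_i\|>B)\to0. \tag{A.11}$$

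The root $b_{\tau_q,h}$ is the $\tau_q$-quantile of $\varepsilon+h\eta$, where $\eta$ is independent of $\varepsilon$ and has density $\frac12(1+s^2)^{-3/2}$. By **C2**, $b_{\tau_q,h}\to b_{\tau_q}$, so (2.7) holds for large $N$. Bounded convergence gives

$$E\left\{\psi_q(\varepsilon-b_{\tau_q,h})-\tau_q+I(\varepsilon<b_{\tau_q})\right\}^2\to0. \tag{A.12}$$

The function $\psi_q'$ is the density of $h\eta$, and it tends to zero uniformly outside each neighborhood of the origin. Continuity of $f$ at $b_{\tau_q}$ therefore gives $E\psi_q'(\varepsilon-b_{\tau_q,h})\to f_q$.

Both scores in (A.12) have mean zero, so (A.11) and (A.12) imply that $N^{-1/2}\nabla L_q(\theta_q^*)+\mathbf Z_q\to0$ in mean square. The matrix $N^{-1}\nabla^2L_q(\theta_q^*)$ has mean tending to $f_q\mathbf D$ and total variance at most $B^4h^{-2}/N\to0$. Since $\Gamma/M\to0$, Theorem 2.2 with $\gamma=1/2$ transfers both statements to the summary:

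$$N^{-1/2}\nabla\tilde L_q(\theta_q^*)=-\mathbf Z_q+o_p(1),\qquad N^{-1}\nabla^2\tilde L_q(\theta_q^*)=f_q\mathbf D+o_p(1). \tag{A.13}$$

By Lemma A.1(i), the weights sum to at most $N$. Hence

$$N^{-1}\|\nabla^2\tilde L_q(\theta)-\nabla^2\tilde L_q(\theta_q^*)\|\le B^3h^{-2}\|\theta-\theta_q^*\|, \tag{A.14}$$

where $B^3h^{-2}\le(\log N)^5$. Taylor's formula gives, for each $\mathbf u\in\mathbb R^d$,

$$\tilde L_q(\theta_q^*+\mathbf u/\sqrt N)-\tilde L_q(\theta_q^*)=-\mathbf u^\top\mathbf Z_q+\tfrac12f_q\mathbf u^\top\mathbf D\mathbf u+o_p(1). \tag{A.15}$$

The full-sample check loss at level $\tau_q$, centered at $(b_{\tau_q},\beta_0^\top)^\top$, has the same expansion as the right side of (A.15). This is the standard expansion of Knight (1998), which holds under **C1**, **C2** and the first part of (A.11).

For level $q$, write $\mathbf u=(v_q-\mu^\top\mathbf s,\mathbf s^\top)^\top$. Then $\mathbf u^\top\mathbf D\mathbf u=v_q^2+\mathbf s^\top\mathbf C\mathbf s$, and the coefficient of $\mathbf s$ in $\mathbf u^\top\mathbf Z_q$ is

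$$\mathbf G_q=N^{-1/2}\sum_{i=1}^N(\mathbf x_i-\mu)\{\tau_q-I(\varepsilon_i<b_{\tau_q})\}.$$

Sum over $q$ and apply the Basic Corollary to both objectives in the variables $(v_1,\dots,v_Q,\mathbf s)$. Both $\sqrt N(\hat\beta^{MT}-\beta_0)$ and $\sqrt N(\hat\beta^{CQR}-\beta_0)$ equal

$$\Big(\sum_qf_q\Big)^{-1}\mathbf C^{-1}\sum_q\mathbf G_q+o_p(1), \tag{A.16}$$

and $\tilde b_q-b_{\tau_q,h}=O_p(N^{-1/2})$. By (A.11) and the Lindeberg–Feller theorem, the $\mathbf G_q$ are jointly asymptotically normal with mean zero and covariances $\Omega_{qq'}\mathbf C$. Both assertions follow. ∎

**Proof of Theorem 2.3.** Let $\mathcal L$ and $\tilde{\mathcal L}$ be the sums of the $L_q$ and of the $\tilde L_q$, as functions of $\vartheta=(b_1,\dots,b_Q,\beta)$. Denote their minimizers by $\hat\vartheta$ and $\tilde\vartheta$, and put $\vartheta^*=(b_{\tau_1,h},\dots,b_{\tau_Q,h},\beta_0)$.

By independence and Theorem 2.2, both gradients at $\vartheta^*$ are $O_p(N^{1/2})$, and both Hessians there are $N\{\mathbf J+o_p(1)\}$ for a common matrix $\mathbf J$. This matrix is positive definite by **C1** and $\psi_q'>0$. By (A.14) and its analogue for $L_q$, both Hessians are Lipschitz with constant $O(N)$. The Basic Corollary then places $\hat\vartheta$ and $\tilde\vartheta$ within $O_p(N^{-1/2})$ of $\vartheta^*$.

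Expand $\nabla(\tilde{\mathcal L}-\mathcal L)$ about $\vartheta^*$ and use (2.8), (2.9) and $\nabla\mathcal L(\hat\vartheta)=0$. This gives

$$\|\nabla\tilde{\mathcal L}(\hat\vartheta)\|=O_p(K^{(1-\gamma)/2}N^{\gamma/2})+O_p(N^{\gamma/2})+O_p(1).$$

On the other hand, $\nabla\tilde{\mathcal L}(\hat\vartheta)=N\{\mathbf J+o_p(1)\}(\hat\vartheta-\tilde\vartheta)$. Comparing the two expressions proves the theorem. ∎

**Proof of Corollary 2.1.** By Lemma A.1(i), $\hat{\mathbf C}$ is the empirical covariance of all rows with $\|\mathbf z_i\|\le B$. It tends to $\mathbf C$ by (A.11). The number $\hat f_q$ is the first diagonal entry of $N^{-1}\nabla^2\tilde L_q$ at a point within $O_p(N^{-1/2})$ of $\theta_q^*$. It tends to $f_q$ in probability by (A.13) and (A.14). Slutsky's theorem gives the coverage. ∎

**Proof of Theorem 3.1.** The Basic Corollary applied to (A.15) gives $\sqrt N(\tilde\beta_q-\beta_0)=f_q^{-1}\mathbf C^{-1}\mathbf G_q+o_p(1)$. Put $\mathbf w=\Omega^{-1}\mathbf f$. By Corollary 2.1,

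$$\sqrt N(\hat\beta^{MT\text{-}W}-\beta_0)=(\mathbf w^\top\mathbf f)^{-1}\mathbf C^{-1}\sum_qw_q\mathbf G_q+o_p(1).$$

The limiting covariance is $\mathbf C^{-1}\mathbf w^\top\Omega\mathbf w/(\mathbf w^\top\mathbf f)^2=\mathbf C^{-1}(\mathbf f^\top\Omega^{-1}\mathbf f)^{-1}$. ∎

**Proof of Theorem 4.1.** Suppose that such an estimator exists. For $\theta=(b,\beta_0)$, put

$$g_\theta(\mathbf y)=\#\{i:x_i=-1,\ y_i<b-\beta_0\}-\#\{i:x_i=1,\ y_i<b+\beta_0\}.$$

By (A.16), under $\theta$,

$$\sqrt N(\check\beta-\beta_0)=\sqrt{2\pi/N}\sum_{k=1}^Kg_\theta(\mathbf y_k)+o_p(1).$$

Independently for each $k$, let $\mathbf y_k'$ be a conditionally independent copy of $\mathbf y_k$ given $(H_k,U_k)$. The same expansion holds with $\mathbf y_k'$ in place of $\mathbf y_k$. Hence

$$K^{-1/2}\sum_k\{g_\theta(\mathbf y_k)-g_\theta(\mathbf y_k')\}\xrightarrow{P}0.$$

The summands are bounded, centered and i.i.d., so the central limit theorem forces their variance to vanish. Thus $g_\theta(\mathbf y_1)$ is almost surely a function of $(H_1,U_1)$.

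Each law of $\mathbf y_1$ is equivalent to Lebesgue measure. By Fubini's theorem, we can therefore fix a seed $u$ and a null set $\mathcal Z\subset\mathbb R^{2r}$ such that, outside $\mathcal Z$, the value $H(\mathbf y,u)$ determines $g_\theta(\mathbf y)$ for all rational $\theta$. We can also require $H(\cdot,u)$ to be continuously differentiable on an open ball $O$. Shrink $O$ so that the coordinates of $\mathbf y$ have a fixed strict ordering on it. The values $g_\theta(\mathbf y)$ for rational $\theta$ determine the order statistics of both groups of responses. Hence $H(\cdot,u)$ is injective on $O\setminus\mathcal Z$.

The last step is a dimension count of the kind used for sufficient statistics by Barankin and Katz (1959). The derivative of $H(\cdot,u)$ attains its largest rank $k_0\le m<2r$ on an open subset of $O$. By the constant rank theorem, there are local $C^1$ coordinates $(\mathbf s,\mathbf t)\in\mathbb R^{k_0}\times\mathbb R^{2r-k_0}$ in which $H(\cdot,u)$ depends only on $\mathbf s$. The set $\mathcal Z$ is still null in these coordinates, so some slice with $\mathbf s$ fixed contains two points outside $\mathcal Z$. This contradicts injectivity. ∎
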